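# OPTIMAL ORDER AND THE USE OF DERIVATIVES IN ITERATIONS WITH $n$ EVALUATIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

An iteration without memory which approximates a simple zero of $f$ from $n$ evaluations of $f$ or its derivatives has order at most $2^{n-1}$. We determine which evaluations can reach this bound. The rules of the iteration may be arbitrary deterministic functions. We assume that the evaluation points are real, that the first evaluation is $f(x)$, and that the orders of the derivatives are fixed in advance.

For $n\ge4$ there are exactly four possibilities. The second and the last evaluation may each be of $f$ or $f'$, and all the others must be of $f$. Every other choice loses at least one sixteenth of the order.

We also find the exact loss caused by a derivative of any order $k\ge1$. Suppose the first derivative evaluation is the $j$-th evaluation and is of $f^{(k)}$, where $j\ge k+2$. Then the supremum of the attainable orders is $2^{n-2}+\kappa\,2^{n-k-3}$, where $\kappa=n-j+4$ if $n-j<k$ and $\kappa=k+2$ otherwise.

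## 1. INTRODUCTION

We study the information needed by an iteration of optimal order for a simple zero of a real function $f$. Kung and Traub [76] proved two facts about the order of rational iterations without memory which use two evaluations. The order is at most 2. Moreover, it equals 2 only if one evaluation is of $f$ and the other is of $f$ or $f'$ (their Theorems 4.1 and 4.3). The second fact reduced their search for the most efficient iteration to two cases.

The first fact is now known for every number of evaluations. Kung and Traub [74] constructed $n$-evaluation iterations of order $2^{n-1}$ and conjectured that this is optimal. Partial results are due to Woźniakowski [76], Meersman [76] and Wasilkowski [81]. Colbrook [26] proved the conjecture for arbitrary deterministic rules, and Castro Marín [26] gave another proof for evaluations of $f$ and $f'$.

Here we extend the second fact to every $n$. An iteration has *type* $(k_1,\dots,k_n)$ if its $i$-th evaluation is always of $f^{(k_i)}$. The evaluation points are real and the first evaluation is $f(x)$, so $k_1=0$. Call a type *admissible* if it appears in the following list.

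$$
(1.1)\qquad
\begin{array}{lll}
n=2: & (0,a), & a\le1,\\
n=3: & (0,a,b), & a\le1,\ b\le2,\\
n\ge4: & (0,a,0,\dots,0,b), & a\le1,\ b\le1.
\end{array}
$$

We show that an iteration of order greater than $\frac{15}{16}2^{n-1}$ has admissible type (Theorem 4.1). Conversely, every admissible type has a rational iteration of order $2^{n-1}$ (Theorem 5.1). We do not claim that the constant $15/16$ is best possible.

The types $(0,a,0,\dots,0)$ are those of Kung and Traub [74]. Fourth order iterations of types $(0,1,1)$ and $(0,1,2)$ are given by Jarratt [69] and Brent [75], and three evaluations were studied by Meersman [76]. Our contribution to (1.1) is therefore the case $n\ge4$. It shows that the use of $f''$ in an optimal iteration is peculiar to $n=3$.

Next we measure the loss caused by a derivative. Let $P(n,j,k)$ be the supremum of the orders of all iterations with $k_1=\dots=k_{j-1}=0$ and $k_j=k$. The later evaluations are unrestricted. For $k\ge1$ and $k+2\le j\le n$ we prove (Theorems 4.2 and 5.2) that

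$$
(1.2)\qquad P(n,j,k)=2^{n-2}+\kappa\,2^{n-k-3},\qquad
\kappa=\begin{cases}n-j+4 & \text{if } n-j<k,\\ k+2&\text{if } n-j\ge k.\end{cases}
$$

The first values of $P(n,j,k)/2^{n-1}$ are as follows.

| | $j=n$ | $j=n-1$ | $j=n-2$ | $j\le n-3$ |
|---|---|---|---|---|
| $k=1$ | $1$ | $7/8$ | $7/8$ | $7/8$ |
| $k=2$ | $3/4$ | $13/16$ | $3/4$ | $3/4$ |
| $k=3$ | $5/8$ | $21/32$ | $11/16$ | $21/32$ |

Thus, in this range, the best position for an evaluation of $f^{(k)}$ is the $k$-th from the end.

Section 2 contains the definitions and Section 3 the plan of the proofs. The upper bounds are proved in Section 4 and the matching iterations are constructed in Section 5. Section 6 draws the consequence for evaluation cost.

## 2. BASIC CONCEPTS

Let $D$ be the class of real analytic functions $f$ defined near a simple real zero $\alpha$. Fix $n\ge2$ and non-negative integers $k_1=0,k_2,\dots,k_n$. An *iteration* $\varphi$ of this type is given by arbitrary functions $U_i:\mathbb R^{i+1}\to\mathbb R$ through

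$$
z_1=x,\qquad z_{i+1}=U_i\bigl(x,f^{(k_1)}(z_1),\dots,f^{(k_i)}(z_i)\bigr),\qquad \varphi(f)(x)=z_{n+1}.
$$

We call $z_1,\dots,z_n$ the *nodes*. We say that $\varphi$ *has order* $p$ if, for every $f\in D$, the value $\varphi(f)(x)$ is defined for all $x\ne\alpha$ near $\alpha$ and

$$\varphi(f)(x)-\alpha=O(|x-\alpha|^p).$$

The constant and the neighborhood may depend on $f$. An iteration is *rational* if the $U_i$ are rational functions, with the convention that it stops on finding an exact zero.

To compare rates of decrease we use an ultrapower $\mathbb R^*$ of $\mathbb R$. Its elements are real sequences modulo a free ultrafilter, and real functions such as the $U_i$ act termwise. Finitely many equations and inequalities which hold in $\mathbb R^*$ hold simultaneously for some term of the sequences.

An element is *finite* if it is bounded by a real number. The finite elements form a ring $\mathcal O$. Each is infinitely close to a real number, its *reduction*.

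Let $v$ be the valuation of $\mathcal O$. Thus $v(a)\ge v(b)$ when $a/b$ is finite, $v(ab)=v(a)+v(b)$, and $v(a+b)\ge\min(v(a),v(b))$, with equality if $v(a)\ne v(b)$. Fix a positive infinitesimal $\varepsilon$ and write $v(\varepsilon^c)=c$ for real $c$. We extend $v$ to $\mathbb R^*(\sqrt{-1})$ by taking the modulus.

A polynomial is *normalized* if its coefficients are finite and its reduction is non-zero. If all its zeros lie in $\mathbb R^*$, it is the product of a constant of valuation 0, factors $t-w$ with $w$ finite, and factors $1-t/w$ with $w$ infinite.

A *configuration* consists of

1. a real number $x$, and a real polynomial $\Pi$ with only real zeros, such that $\Pi(x)\neq0$ and $\deg\Pi>\max k_i$;
2. elements $z_1=x,z_2,\dots,z_{n+1}$ and $\alpha$ of $\mathbb R^*$, with $v(\alpha-x)=1$.

Put $M=\deg\Pi+\sum(k_i+1)+n+2$. For $1\le j\le n$ define

$$
V_j=\{g\in\mathcal O[t]:\ \deg g\le M,\ \ \Pi\mid g,\ \ g^{(k_i)}(z_i)=0\text{ for } i\le j\},\qquad r_j=\min_{g\in V_j}v(g(\alpha)).
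$$

Thus $V_j$ consists of perturbations which the first $j$ evaluations do not detect. Let $K_j$ be the countable field generated by $z_1,\dots,z_{j+1}$ and the coefficients of $\Pi$. The configuration is *generic* if, for $1\le j\le n$,

$$
(2.1)\qquad v(\alpha-w)\le r_j<\infty\quad\text{for every } w \text{ algebraic over } K_j .
$$

We shall use one fact from linear algebra. If a subspace of $(\mathbb R^*)^{M+1}$ is defined over a subfield $K$, then its finite vectors have an $\mathcal O$-basis with entries in $K$. To obtain one, multiply a basis matrix over $K$ by the inverse of a maximal square submatrix whose determinant has least valuation. Hence the minima above and below are attained, and both $V_j$ and $V_{j+1}$ have bases in $K_j[t]$.

Throughout, $s=t-\alpha$, and $W$ denotes the Wronskian.

## 3. OUTLINE OF THE PROOFS

Lemma 4.1 shows that an iteration of order $p$ gives a generic configuration with $r_n\ge p$. Lemma 4.2 limits what any one evaluation can add to the accuracy. Together they reprove the bound $2^{n-1}$ in our model, with the intermediate inequalities that we need.

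These two lemmas rest on earlier ideas. Undetected perturbations are the basis of the order of information in Woźniakowski [76]. Wronskians of such perturbations are used by Colbrook [26] and Castro Marín [26]. Our passage to a single entire function follows the method of the latter paper.

The main new step is Lemma 4.4, which treats an evaluation $f^{(k)}(z)$ with $k\ge1$. Let $\omega$ vanish at the earlier nodes. The evaluation is useful to the extent that the numbers

$$\mu_l=(\omega s^l)^{(k)}(z)$$

decrease with $l$. Their usual sizes are determined by the distances from $\alpha$ to $z$ and to the $k$ nearest nodes. A special choice of $z$ can cancel one of them, as in the iterations of Jarratt and Brent. But $\omega$ has only real zeros, and Rolle's theorem prevents two consecutive cancellations.

One cancellation is enough to double the order when $f'$ is evaluated last. It is not enough to let the following evaluation double the order again. This gives (1.1), and a count of all the gains gives (1.2).

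## 4. BOUNDS ON THE ORDER

### Lemma 4.1

If $\varphi$ has order $p$, then there is a generic configuration of the same type with $r_n\ge p$.

### Proof

Let $F$ be a real polynomial with a simple real zero $x$, and let $\Pi$ be as in Section 2. We first construct a generic configuration which is a run of $\varphi$.

Start with $f=F+\varepsilon\Pi$. We shall add to $f$ multiples of $\Pi$ which vanish at $x$ and whose coefficients are bounded by an arbitrarily small real number. So $f$ always has one zero $\alpha$ in a fixed real neighborhood of $x$. On that neighborhood $|f'|$ lies between positive real constants, and $v(\alpha-x)=1$.

At stage $j=1,\dots,n$, the first $j$ evaluations determine $z_1,\dots,z_{j+1}$. Choose $g\in V_j$ minimizing $\rho_j=v(g(\alpha))$ at the current zero. The earlier stages ensure that $\alpha$ is none of $z_1,\dots,z_j$, so $\rho_j<\infty$.

For small real $\lambda$, let $\alpha_\lambda$ be the zero of $f+\lambda g$. The mean value theorem gives $|\alpha_\lambda-\alpha|\le C|\lambda g(\alpha)|$ with $C$ real, and hence $v(g(\alpha_\lambda))=\rho_j$. Since $(f+\lambda g)(\alpha_{\lambda'})=(\lambda-\lambda')g(\alpha_{\lambda'})$, we get

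$$v(\alpha_\lambda-\alpha_{\lambda'})=\rho_j\qquad(\lambda\ne\lambda').$$

Each $w$ algebraic over $K_j$ therefore satisfies $v(\alpha_\lambda-w)>\rho_j$ for at most one $\lambda$. Choose $\lambda$ outside this countable set of exceptions, and replace $f$ by $f+\lambda g$. The first $j$ evaluations are unchanged.

A displacement of $\alpha$ of valuation at least $\rho_j$ preserves the inequality $v(h(\alpha))\ge\rho_j$ for all $h\in V_j$. Hence $\rho_1\le\rho_2\le\cdots$, and at the end $r_j\ge\rho_j$.

Let $w$ be algebraic over $K_j$, and let $i$ be the last stage with $\rho_i=\rho_j$. After that stage $v(\alpha-w)\le\rho_j$. The later displacements have greater valuation and preserve this inequality. In particular the final $\alpha$ is not a node, so $r_j<\infty$. Thus (2.1) holds.

Now suppose that every generic configuration has $r_n<p$. By (2.1), the ratio $|z_{n+1}-\alpha|/|x-\alpha|^p$ in the run just constructed is infinite.

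We define real polynomials $F_m,\Pi_m$ and zeros $a_m$ of $F_m$ inductively. Let $F_0=t$ and $a_0=0$, and let $\Pi_0$ be a high power of $t-1$. Apply the construction to $F_m,a_m,\Pi_m$ and select a suitable term of the sequences. We obtain $F_{m+1}$ and its zero $a_{m+1}$ such that $F_{m+1}-F_m$ is an arbitrarily small multiple of $\Pi_m$ and

$$|\varphi(F_{m+1})(a_m)-a_{m+1}|>m\,|a_m-a_{m+1}|^p .$$

We may also require that $a_{m+1}$ is neither a zero of $\Pi_m$ nor a node $z_i$ of this run. Put $\Pi_{m+1}=\Pi_m\prod_{i\le n}(t-z_i)^{k_i+1}$.

Take the successive perturbations so small that $F_m$ converges locally uniformly to an entire function $f$ with a simple zero $a=\lim a_m$. We can also ensure that $a\ne a_m$ and that each displayed inequality remains true with $a$ in place of $a_{m+1}$. The choice of $\Pi_{m+1}$ gives $\varphi(f)(a_m)=\varphi(F_{m+1})(a_m)$. So $\varphi$ does not have order $p$, a contradiction. ■

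For the rest of this section we work with a generic configuration. For $0\le m\le n$ put

$$b_m(j)=\min\{v(g^{(m)}(\alpha)):\ g\in V_j,\ s^m\mid g\}.$$

None of these values is $\infty$, because $\alpha$ is not a node. Note that $b_0(j)=r_j$.

### Lemma 4.2

Whenever the indices are in range, the following hold.

1. If $h_0,\dots,h_m\in V_j$, then $v(W(h_0,\dots,h_m)(\alpha))\ge b_0(j)+\dots+b_m(j)$.
2. If $i\in\{j,j+1\}$, $g\in V_i$ and $s^m\mid g$, then $v(g^{(m+1)}(\alpha))\ge b_m(i)-r_j$.
3. $b_m(j+1)\le b_{m+1}(j)+r_j$.

### Proof

1\. Let $g_l$ attain $b_l(j)$. Modulo $s^{m+1}$, every element of $V_j$ is an $\mathcal O$-combination of $g_0,\dots,g_m$. The Wronskian of these at $\alpha$ is $\prod g_l^{(l)}(\alpha)$.

2\. For non-zero $Q\in K_j[t]$, the quotient $Q'(\alpha)/Q(\alpha)$ is the sum of $1/(\alpha-w)$ over the zeros of $Q$. So (2.1) gives $v(Q'(\alpha))\ge v(Q(\alpha))-r_j$.

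Apply this to the Wronskians formed from a basis of $V_i$ in $K_j[t]$. By part 1 and multilinearity, every Wronskian of $m+1$ elements of $V_i$ satisfies

$$v(W'(\alpha))\ge b_0(i)+\dots+b_m(i)-r_j .$$

Take $W=W(g_0,\dots,g_{m-1},g)$, where $g_l$ attains $b_l(i)$. Then $W'(\alpha)=g^{(m+1)}(\alpha)\prod_{l<m}g_l^{(l)}(\alpha)$, and the assertion follows.

3\. Let $g_m,g_{m+1}$ attain $b_m=b_m(j)$ and $b_{m+1}=b_{m+1}(j)$. Part 2, applied to $g_{m+1}$, gives $b_m\le b_{m+1}+r_j$. For some finite $c$, either $g_m-cg_{m+1}$ or $g=g_{m+1}-cg_m$ lies in $V_{j+1}$.

In the first case $b_m(j+1)\le b_m$, and we are done. In the second case $b_m(j+1)\le v(c)+b_m$, so we may assume that $v(c)+b_m>b_{m+1}+r_j$. Part 2 then gives $v(cg_m^{(m+1)}(\alpha))>b_{m+1}$. Hence $v(g^{(m+1)}(\alpha))=b_{m+1}$, and part 2 with $i=j+1$ completes the proof. ■

The polynomials $\Pi\cdot(t-x)s^m$ show that $b_m(1)\le1$. Repeated use of part 3 gives

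$$(4.1)\qquad r_{j+N}\le b_N(j)+r_j+\dots+r_{j+N-1},$$

$$(4.2)\qquad b_m(j)\le1+r_1+\dots+r_{j-1}\le2^{j-1}\qquad(m+j\le n+1).$$

In particular, by (2.1),

$$(4.3)\qquad v(z_1-\alpha)=1,\qquad v(z_i-\alpha)\le r_{i-1}\le 2^{i-2}\quad(i\ge2).$$

The next lemma uses the assumption that the nodes are real.

### Lemma 4.3

Let $k\ge1$ and let $z$ be finite. Let $G$ be a normalized polynomial whose zeros lie in $\mathbb R^*$, at least $k+1$ of them finite. List the values $v(w-z)$ at its finite zeros, with multiplicity, as $\eta_1\ge\eta_2\ge\cdots$. Put $E_G(i)=\sum_{l>i}\eta_l$. Then

$$v(G^{(i)}(z))\ge E_G(i).$$

If the inequality is strict for $i=k$, then $\eta_k=\eta_{k+1}$ and equality holds for $i=k-1$.

### Proof

The inequality follows by differentiating the factored form of $G$. Suppose that it is strict for $i=k$. Then $\eta=\eta_{k+1}<\infty$.

Choose $d$ with $v(d)=\eta$, and divide $G(z+d\sigma)$ by an element of valuation $E_G(k)+k\eta$. The result is normalized, and its reduction $\bar G(\sigma)$ has only real zeros. The degree of $\bar G$ is at least $k+1$. Its multiplicity at 0 is the number of $\eta_l$ exceeding $\eta$, which is at most $k$.

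By assumption $\bar G^{(k)}(0)=0$. So this multiplicity is less than $k$, and $\eta_k=\eta$.

By Rolle's theorem, a multiple zero of $\bar G^{(k-1)}$ must be a zero of $\bar G$ of multiplicity at least $k+1$. Hence $\bar G^{(k-1)}(0)\ne0$, which is the asserted equality. ■

Now fix $j\ge2$ with $k=k_j\ge1$, and write $z=z_j$. Let $\omega$ be a normalized constant multiple of

$$\Pi\prod_{i<j}(t-z_i)^{k_i+1}.$$

List the values $v(w-\alpha)$ at its finite zeros as $\zeta_1\ge\zeta_2\ge\cdots$. The zeros of $\Pi$ contribute at least $k+1$ entries equal to 0. Put

$$
S=v(\omega(\alpha))=\sum\zeta_i,\qquad \zeta=\max(0,v(z-\alpha)),\qquad
\gamma_m=\begin{cases}\min(\zeta,\zeta_{k-m})& m<k,\\ \zeta& m\ge k.\end{cases}
$$

### Lemma 4.4

1. For $0\le m\le n-j$,
$$b_0(j)+\dots+b_m(j)\le(m+1)S+\gamma_0+\dots+\gamma_m+\xi_m,$$
where $\xi_m$ is $0$ or $\gamma_m$. If $\xi_m>0$, then either

   (i) $\gamma_m=\zeta=\zeta_i$ for some $i$, or

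   (ii) $m\le k-2$ and $\gamma_m=\zeta_{k-m}=\zeta_{k-m-1}$.

2. There is $h\in V_j$ with $v(h(\alpha))\le S+2\gamma_0$ and $v(h'(\alpha))\ge v(h(\alpha))-\zeta_1$.

### Proof

Put $d=z-\alpha$. If $\zeta=0$, take $h=\omega\cdot(1-s/d)^{k+1}$. If $z$ is a zero of $\omega$ of multiplicity greater than $k$, take $h=\omega$. In both cases $h,hs,\dots,hs^m$ lie in $V_j$. Both assertions follow, with $\xi_m=0$, from Lemma 4.2(1) and the inequality

$$(4.4)\qquad v(\omega'(\alpha)/\omega(\alpha))\ge-\zeta_1 .$$

We exclude these cases from now on.

Let $\mu_l=(\omega s^l)^{(k)}(z)$. We claim that

$$(4.5)\qquad v(\mu_l)\le\min_{i\le m}v(\mu_i)+\gamma_0+\dots+\gamma_m+\xi_m,\qquad \mu_l\ne0,$$

holds either with $l=m+1$ and $\xi_m=0$, or with $l=m+2$, $\xi_m=\gamma_m$ and one of (i), (ii).

For every $w$ we have $\min(\zeta,v(w-z))=\min(\zeta,v(w-\alpha))$. Consider the list of Lemma 4.3 for $\omega s^i$, and replace every entry exceeding $\zeta$ by $\zeta$. The result consists of $i$ copies of $\zeta$ followed by $\min(\zeta,\zeta_1),\min(\zeta,\zeta_2),\dots$. Its $k$-th entry is $\gamma_i$.

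So one more factor $s$ increases $E(k)$ by $\gamma_i$. With $G=\omega s^{m+1}$ we obtain

$$v(\mu_i)\ge E_\omega(k)\ \text{ for all } i,\qquad E_G(k)=E_\omega(k)+\gamma_0+\dots+\gamma_m .$$

If $v(\mu_{m+1})=E_G(k)$, the claim holds with $l=m+1$. Otherwise Lemma 4.3 shows that the $k$-th and $(k+1)$-st entries for $G$ have a common value $\eta$. Then $\min(\eta,\zeta)=\gamma_{m+1}=\gamma_m$.

*Case 1: $\eta\le\zeta$.* We have

$$\mu_{m+2}=d\mu_{m+1}+kG^{(k-1)}(z).$$

By Lemma 4.3 the last term has valuation $E_G(k)+\eta$. The other term has greater valuation. So (4.5) holds with $l=m+2$.

If $\eta<\zeta$, then (ii) holds. Suppose that $\eta=\zeta$ and no $\zeta_i$ equals $\zeta$. Then the polynomial $\bar G$ in the proof of Lemma 4.3, formed with $d=z-\alpha$, is a constant multiple of $(\sigma+1)^e$ with $e>k$. This contradicts $\bar G^{(k)}(0)=0$. So (i) holds when $\eta=\zeta$.

*Case 2: $\eta>\zeta$.* At least $k+1$ zeros of $\omega$ satisfy $v(w-z)>\zeta$, and hence $v(w-\alpha)=\zeta$. So every $\gamma_i$ equals $\zeta$, and (i) holds. By Leibniz's rule,

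$$\mu_l=d^l\sum_{i=0}^k c_i\,l(l-1)\cdots(l-i+1),\qquad c_i=\binom ki\omega^{(k-i)}(z)\,d^{-i}.$$

Lemma 4.3, applied to $\omega$, gives $v(c_i)\ge E_\omega(k)+i(\eta-\zeta)$, with equality for $i=0$ or $i=1$. Thus $\nu=\min(v(c_0),v(c_1))$ is less than $v(c_i)$ for all $i\ge2$.

After normalization, the sum therefore reduces to a non-zero polynomial in $l$ of degree at most one. So $v(\mu_l)\ge\nu+l\zeta$, with equality for all but at most one $l$. This proves the claim.

Now choose $a\in I=\{0,\dots,m,l\}$ with $v(\mu_a)$ least. The $m+1$ polynomials

$$\omega\cdot\bigl(s^i-(\mu_i/\mu_a)s^a\bigr),\qquad i\in I,\ i\ne a,$$

lie in $V_j$. Their Wronskian at $\alpha$ is a non-zero integer multiple of $\omega(\alpha)^{m+1}\mu_l/\mu_a$. Part 1 follows from (4.5) and Lemma 4.2(1).

For $m=0$ this construction gives a single polynomial $h=\omega Q$ with $v(Q(\alpha))\le l\gamma_0$. If $l=1$, then $v(Q'(\alpha)/Q(\alpha))\ge-\gamma_0\ge-\zeta_1$. If $l=2$, then $Q'(\alpha)=0$. With (4.4), this proves part 2. ■

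We can now determine the information used by iterations of optimal order.

### Theorem 4.1

Let $\varphi$ be an iteration as defined in Section 2. If $\varphi$ has order $p>\frac{15}{16}2^{n-1}$, then its type is admissible.

### Proof

Take the configuration of Lemma 4.1, and put $\Delta_i=2^{i-1}-r_i$. By (4.2), $\Delta_i\ge\Delta_1+\dots+\Delta_{i-1}\ge0$. So $\Delta_n\ge2^{n-1-i}\Delta_i$ for $i<n$. Since $\Delta_n<2^{n-1}/16$, we obtain

$$(4.6)\qquad r_i>\tfrac78\,2^{i-1}\qquad(1\le i\le n).$$

If $k_2\ge2$, then in Lemma 4.4 with $j=2$ we have $S=1$ and $\gamma_0=0$. This gives $r_2\le1$, contrary to (4.6). Hence $k_2\le1$.

Let $j\ge3$ be the least index with $k=k_j\ge1$. If there is none, we are done. Put $R=2^{j-2}\ge2$. The node $z_2$ contributes at most two factors to $\omega$, so (4.3) gives

$$S\le R+1,\qquad \gamma_0\le\zeta_1\le R/2 .$$

We must exclude three cases.

*Case 1: $j<n$.* Lemma 4.4(2) gives $h\in V_j$ with

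$$v(h(\alpha))\le2R+1\le\tfrac52R,\qquad v(h'(\alpha))\ge v(h(\alpha))-\tfrac12R .$$

Let $g_0,g_1\in V_{j-1}$ attain $b_0(j-1)$ and $b_1(j-1)$. Both values are at most $R$ by (4.2). Since $r_j>\frac74R$, no polynomial $g_0-cg_1$ lies in $V_j$. Hence $g=g_1-cg_0\in V_j$ for some finite $c$, and

$$v(cg_0(\alpha))=v(g(\alpha))>\tfrac74R.$$

Lemma 4.2(2), with $j-2$ in place of $j$, gives $v(g_0'(\alpha))\ge v(g_0(\alpha))-R/2$. So $v(cg_0'(\alpha))>R$, and therefore $v(g'(\alpha))=b_1(j-1)\le R$.

Consider $W(g,h)=gh'-g'h$ at $\alpha$. The first term has valuation greater than $v(h(\alpha))+\frac54R$. The second has valuation at most $v(h(\alpha))+R$. By (4.1) and Lemma 4.2(1),

$$r_{j+1}\le b_0(j)+b_1(j)\le v(W(g,h)(\alpha))\le\tfrac72R=\tfrac78\,2^j .$$

This contradicts (4.6).

*Case 2: $j=n\ge4$ and $k\ge2$.* Now $R\ge4$ and $\gamma_0\le\zeta_2\le R/4$. Lemma 4.4(2) gives $r_n\le R+1+R/2\le\frac74R$, contrary to (4.6).

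*Case 3: $j=n=3$ and $k\ge3$.* We have $S\le3$ and $15/4<r_3\le S+2\gamma_0$, so $\gamma_0>0$. This forces $\zeta>0$, $k=3$, $k_2=1$ and $\gamma_0\le\theta$, where $\theta=v(z_2-\alpha)$. Then $1+4\theta>15/4$, and so $S=1+2\theta>2$.

The reduction of $\omega$ has a zero of multiplicity exactly three at $x$. Hence $v(\omega'''(z_3))=0$. Let $g_0\in V_2$ attain $r_2\le2$. For a finite $c$ we have $g_0-c\omega\in V_3$, and the value of this polynomial at $\alpha$ has valuation $r_2$. Thus $r_3\le2$, a contradiction. ■

The same lemmas give the upper bound in (1.2).

### Theorem 4.2

Let $k\ge1$ and $k+2\le j\le n$. Suppose that $k_1=\dots=k_{j-1}=0$ and $k_j=k$. If $\varphi$ has order $p$, then $p\le2^{n-2}+\kappa\,2^{n-k-3}$, with $\kappa$ as in (1.2).

### Proof

Put

$$q=j-1,\qquad N=n-j,\qquad R=2^{q-1},\qquad T=R/2^k .$$

By Lemma 4.1 it suffices to prove

$$(4.7)\qquad r_n\le2^NR+\kappa\,2^{N-1}T .$$

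For $i\le q$ let $\theta_i=\max(0,v(z_i-\alpha))$ and $S_i=\theta_1+\dots+\theta_i$. A normalized constant multiple of $\Pi\prod_{l\le i}(t-z_l)$ lies in $V_i$. So $r_i\le S_i$, and hence $\theta_{i+1}\le S_i$ for $i<q$. It follows that $S=S_q\le R$.

By (4.3), $\zeta\le R$, and $\zeta_i\le R/2^i$ for $1\le i\le k$. Here we use $k\le q-1$. Therefore

$$(4.8)\qquad \gamma_m\le2^{\min(m,k)}T .$$

If $N=0$, then (4.7) follows from Lemma 4.4(2). Assume that $N\ge1$, and for a sequence $(a_m)$ put

$$\Lambda(a_m)=a_N+\sum_{m<N}2^{N-1-m}a_m .$$

Induction on (4.1) gives $r_n\le\Lambda(b_m(j))$. The weights in $\Lambda$ are non-increasing. So $\Lambda$ is a non-decreasing function of the partial sums of the sequence, and these are bounded by Lemma 4.4(1). Direct summation gives

$$(4.9)\qquad \Lambda(1)=2^N,\qquad \Lambda\bigl(2^{\min(m,l)}\bigr)=(\min(N,l)+2)\,2^{N-1}\quad(l\ge0).$$

Since $\min(N,k)+2\le\kappa$, this proves (4.7) when every $\xi_m$ is zero. It remains to account for the $\xi_m$. Note that adding a constant to all partial sums from the $l$-th on is the same as adding it to $a_l$.

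*Case 1: $\theta_i\le\max_{l<i}\theta_l$ for some $i$ with $3\le i\le q$.* Then $\theta_i\le2^{i-3}$, so $S_i\le\frac34 2^{i-1}$ and $S\le\frac34R$. This lowers our bound by $2^NR/4$.

In both (i) and (ii) we have $\xi_m\le\zeta_1\le R/2$. So the $\xi_m$ raise the bound by at most $2^{N-1}R/2$, which is the same amount. Hence (4.7) holds.

*Case 2: $\theta_2\le\theta_1<\theta_3<\dots<\theta_q$.* Then $\zeta_1>\dots>\zeta_{q-1}$, so (ii) cannot occur. Let $m_0$ be the least index with $\xi_{m_0}>0$, and put $l=\min(m_0,k-1)$.

By (i), $\zeta=\gamma_{m_0}$ and $\zeta\le\zeta_1\le2^{k-1}T$. Thus $\zeta\le2^lT$. Consequently

$$\gamma_m\le2^{\min(m,l)}T,\qquad \xi_m=0\ \ (m<l),\qquad \xi_m\le2^lT\ \ (m\ge l).$$

By (4.9), $r_n\le2^NR+\kappa'2^{N-1}T$, where

$$\kappa'=\begin{cases}l+3& l<N,\\ N+4& l=N,\\ N+2& l>N.\end{cases}$$

Since $l\le k-1$, we have $\kappa'\le\kappa$ in each case. ■

## 5. ITERATIONS WHICH MATCH THE BOUNDS

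We return to real numbers. Fix $f\in D$ and let $x\to\alpha$.

Suppose that $f$ is known at two or more nodes tending to $\alpha$. A double node means that $f$ and $f'$ are known there. Let $\Omega$ be the monic polynomial with these zeros, and let $H_0$ be the interpolating polynomial. Then $f=H_0+\Omega h$, where $h$ is a divided difference of $f$. Each derivative of $h$ remains bounded near $\alpha$.

If $a$ is bounded, then $H=H_0+a\Omega$ has bounded coefficients and $H'(\alpha)\to f'(\alpha)$. So the real zero of $H$ nearest to $x$ is $\alpha+O(H(\alpha))$, where

$$(5.1)\qquad H(\alpha)=\Omega(\alpha)(a-h(\alpha)).$$

With no further information we take $a=0$. If $f^{(k)}(z)$ is also known, we choose $a$ so that $H^{(k)}(z)=f^{(k)}(z)$. In both cases we call $H$ *the interpolant*. In this section $\mu_l=(\Omega s^l)^{(k)}(z)$.

### Lemma 5.1

Suppose that $\tau\to0$ and $(z-\alpha)/\tau\to\sigma_0$. Suppose also that, for suitable non-zero numbers $C$, the polynomial $\Omega(\alpha+\tau\sigma)/C$ tends to a polynomial $Q(\sigma)$ with $Q^{(k)}(\sigma_0)\ne0$. Then $a$ is well defined and bounded, $\mu_1/\mu_0=O(\tau)$, and

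$$H(\alpha)=O\bigl(|\Omega(\alpha)|\,(|\mu_1/\mu_0|+\tau^2)\bigr).$$

### Proof

We have $\Omega^{(i)}(z)=O(C\tau^{-i})$ and $\mu_0\sim C\tau^{-k}Q^{(k)}(\sigma_0)$. So $\mu_0\ne0$ and $\mu_1/\mu_0=O(\tau)$.

Write $h=h(\alpha)+h'(\alpha)s+s^2\tilde h$. The equation $a\mu_0=(\Omega h)^{(k)}(z)$ and Leibniz's rule give

$$a=h(\alpha)+h'(\alpha)\mu_1/\mu_0+O(\tau^2).$$

Now use (5.1). ■

### Theorem 5.1

Every admissible type has a rational iteration of order $2^{n-1}$.

### Proof

Take $z_2=x$ if $k_2=1$, and $z_2=x+f(x)^2$ if $k_2=0$. For $i\ge2$ let $\beta_i$ be the result of one Newton step from $z_i$, applied to the interpolant at $z_1,\dots,z_i$. Take $z_{i+1}=\beta_i$ whenever $k_{i+1}=0$.

Put $e_i=z_i-\alpha$. By (5.1) and induction,

$$(5.2)\qquad \beta_i-\alpha=O(e_1\cdots e_i)=O\bigl(e_1^{2^{i-1}}\bigr).$$

This settles the types with $n=2$ or $k_n=0$, for which the output is $\beta_n$.

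Otherwise let $k=k_n$, $\beta=\beta_{n-1}$ and $\delta=z_{n-1}-\beta$. Define

$$
z_n=\beta+\frac{k\delta}3\quad(n=3),\qquad\quad
z_n=\beta+\frac\delta2+\frac{\delta^2}8\sum_{i\le n-2}\frac1{\beta-z_i}\quad(n\ge4).
$$

The output is $\beta-H(\beta)/H'(\beta)$, where $H$ is the interpolant of all $n$ evaluations.

Apply Lemma 5.1 with $\tau=e_{n-1}\sim\delta$. For $n=3$ we have $Q=(\sigma-1)^2$ and $\sigma_0=k/3$. For $n\ge4$ we have $Q=\sigma-1$ and $\sigma_0=1/2$.

Put $R=2^{n-2}$. By (5.2), each of $\Omega(\alpha)$, $\beta-\alpha$ and $\tau^2$ is $O(e_1^R)$. Also

$$\mu_1/\mu_0=(\beta-\alpha)+X,\qquad X=\bigl((t-\beta)\Omega\bigr)^{(k)}(z_n)/\mu_0 .$$

It suffices to show that $X=O(e_1^R)$. For then the zero of $H$, and the Newton step from $\beta$, both have error $O(e_1^{2R})$.

For $n=3$, the $k$-th derivative of $\sigma(\sigma-1)^2$ vanishes at $k/3$ when $k=1,2$. So $X$ would vanish if $z_1$ were replaced by $z_2$ in $\Omega$. Hence $X=O(z_1-z_2)=O(e_1^2)$.

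For $n\ge4$ put $\theta=\max_{i\le n-2}|\delta/e_i|$. By (5.2), $\delta=O(e_1^{R/2})$ and $\theta=O(e_1^{R/4})$. Up to a factor tending to 1, $X$ equals

$$2z_n-\beta-z_{n-1}+(z_n-\beta)(z_n-z_{n-1})\sum_{i\le n-2}\frac1{z_n-z_i}.$$

The choice of $z_n$ makes this $O(\delta\theta^2)=O(e_1^R)$. ■

### Theorem 5.2

Let $k\ge1$ and $k+2\le j\le n$. There is an iteration whose $j$-th evaluation is of $f^{(k)}$, whose other evaluations are of $f$, and which has every order less than $2^{n-2}+\kappa\,2^{n-k-3}$. Hence (1.2) holds.

### Proof

Let $q,N,R,T$ be as in the proof of Theorem 4.2. Put $u=|f(x)|$ and $L=\log(1/u)$. Say that a quantity has *exponent* $c$ if it is $O(u^cL^b)$ for some $b$ independent of $f$.

Suppose that an approximation has error $O(u^cL^b)$. We *displace* it by adding $u^cL^{b+1}$. Its error is then asymptotic to $u^cL^{b+1}$, for every $f\in D$. This keeps the nodes on distinct, known scales.

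Take $z_2=x+u^2$. At each later step, the current approximation is the real zero of the interpolant nearest to $x$. Every further value of $f$ is taken at the displaced current approximation. The output is the last approximation.

By (5.1), the errors of $z_1,\dots,z_q$ have exponents $1,1,2,\dots,2^{q-2}$. The approximation $\beta$ obtained from them has error of exponent $R$.

Let $\rho_m$ be the exponent obtained after the derivative and $m$ further values of $f$. The recurrences below show that $R<\rho_0<\rho_1<\cdots$.

*Case 1: $N\ge k$.* Let $z_j$ be $\beta$, displaced.

For $m<k$, apply Lemma 5.1 with $\tau$ equal to the error of the $k$-th nearest zero of $\Omega$. This has exponent $2^mT$. Here $\sigma_0=0$ and $Q=\sigma^{k-1}(\sigma-1)^c$, where $c=2$ if that zero is $z_1$ or $z_2$, and $c=1$ otherwise.

For $m\ge k$, take $\tau=z_j-\alpha$, which has exponent $2^kT$. Then $Q=\sigma^m$ and $\sigma_0=1$.

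In each case $Q^{(k)}(\sigma_0)\ne0$. Therefore

$$(5.3)\qquad \rho_m=R+\rho_0+\dots+\rho_{m-1}+2^{\min(m,k)}T .$$

By (4.9), $\rho_N=2^NR+(k+2)2^{N-1}T$, as required.

*Case 2: $N<k$.* The error $\tau_*=z_{n-k}-\alpha$ has exponent $2^NT$. Let $Q=\sigma^{k-1}(\sigma-1)^c$, where $c=2$ if $n-k=2$ and $c=1$ otherwise. Let $\sigma_*$ be the least zero of $(\sigma Q)^{(k)}$.

For $c=1$ we have $\sigma_*=1/(k+1)$ and $Q^{(k)}=k!$. For $c=2$, the number $\sigma_*$ is the smaller of the two distinct real roots of

$$\tbinom{k+2}2\sigma^2-2(k+1)\sigma+1=0 .$$

It is less than $2/(k+2)$, while $Q^{(k)}$ vanishes only at $2/(k+1)$. In both cases $\sigma_*$ is a simple zero and $Q^{(k)}(\sigma_*)\ne0$.

Put $G=(t-\beta)^{N+1}\prod_{i\le q}(t-z_i)$. Let $z_j$ be the real zero of $G^{(k)}$ nearest to $\beta+\sigma_*(z_{n-k}-\beta)$. After normalization, $G(\alpha+\tau_*\sigma)$ tends to $\sigma Q(\sigma)$. So this zero exists for $x$ near $\alpha$, and $(z_j-\alpha)/\tau_*\to\sigma_*$.

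For $m<N$ the argument of Case 1 applies, and (5.3) holds.

For $m=N$ apply Lemma 5.1 with $\tau_*$, $Q$ and $\sigma_*$. The polynomial $s\Omega$ is obtained from $G$ by moving $N+1$ zeros through distances of exponent $R$. Since $G^{(k)}(z_j)=0$, scaling by $\tau_*$ shows that $\mu_1/\mu_0$ has exponent $R\ge2^{N+1}T$. Also $\tau_*^2$ has exponent $2^{N+1}T$.

So the last term of (5.3) is doubled when $m=N$. By (4.9), $\rho_N=2^NR+(N+4)2^{N-1}T$, as required. ■

## 6. OPTIMAL EVALUATION COST

Let $c(f^{(k)})$ be the cost of one evaluation of $f^{(k)}$. The evaluation cost of an iteration is $\sum c(f^{(k_i)})$. Theorems 4.1 and 5.1 give its minimum over all iterations of optimal order.

### Theorem 6.1

Put $c_*=\min(c(f),c(f'))$. Among the $n$-evaluation iterations of Section 2 which have order $2^{n-1}$, the least evaluation cost is

$$
\begin{array}{ll}
c(f)+c_* & \text{if } n=2,\\
c(f)+c_*+\min(c_*,c(f'')) & \text{if } n=3,\\
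(n-2)\,c(f)+2c_* & \text{if } n\ge4.
\end{array}
$$

In each case the minimum is attained by a rational iteration.

Thus for $n\ge4$ a cheap first derivative can replace exactly two values of $f$ without loss of order, and a higher derivative can replace none. The efficiency measure of Kung and Traub [76] also counts arithmetic operations, which we have not minimized. We have also not determined $P(n,j,k)$ in general for $j\le k+1$.
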